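# Sharp local orders and sparsity thresholds for the sketched Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case local order of the sketched Levenberg–Marquardt method of Bellavia, Malaspina and Morini. We consider unit steps, sketch distributions with finite support, and a Jacobian of constant rank $r$, under error bound conditions and parameter choices that give order $1+\beta$, $0<\beta\le1$, without sketching. Suppose that the sketch size is fixed and that the sketch preserves the rank of the Jacobian at the solution with probability $p>0$. Then the worst-case R-order is exactly $(1+\beta)^p$, and no subspace embedding is needed. If the size follows the rule of those authors and may drop below $r$, a linear example limits the order to $\sqrt{1+\beta}$. We then estimate $p$ for $s$-hashing matrices, uniformly over all Jacobians. For fixed $s\ge3$ and $r\to\infty$, there is a sharp threshold, equal to that of random XORSAT. In particular, three nonzeros per column and $1.09r$ rows preserve the rank of any given matrix with probability tending to one, while $1.089r$ rows do not. The results are asymptotic and do not quantify the radius of convergence.

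## 1. Introduction

This paper concerns the local speed of random subspace methods for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and its Jacobian $J$ has rank $r$, typically much smaller than $n$. Norms are Euclidean. We ask how many rows, and how many nonzeros per column, a sketching matrix needs for superlinear convergence.

Global complexity bounds for subspace methods applied to (1.1) are given in [5]. Locally, a Newton method with Gaussian subspaces is in general only linearly convergent, although it can be superlinear when the Hessian is rank deficient [10]. Bellavia, Malaspina and Morini [2] proposed a Levenberg–Marquardt method whose sketch shrinks when the step nearly minimizes the full Gauss–Newton model, and grows otherwise. Their local analysis assumes that each sketch is a subspace embedding for $\operatorname{range}(J^T)$ with probability at least $1-\pi_M$. It shows that the first $k$ iterations have order $1+\beta$ with probability at least $(1-\pi_M)^k$.

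Three questions remain. The probability bound tends to zero, so it gives neither convergence nor an order. The size rule may itself destroy the embedding. Finally, the hashing matrices used in [2] are embeddings only under restrictions on the size or on the coherence of $J$.

These restrictions are well studied. With one nonzero per column, an embedding of an arbitrary subspace needs order $r^2$ rows [17]. For SparseStack matrices with $O(r)$ rows, the lower embedding inequality holds with $O(\log r)$ nonzeros per column [4], and even with $O(\sqrt{\log r})$ [3]. It fails for constant sparsity, also for hashing matrices [11]. Preserving the rank is a weaker requirement. It is achieved with constant sparsity and $O(r)$ rows when the nonzeros are drawn from a large field [6], but that argument does not apply to random signs. For signs, the threshold on coordinate subspaces follows from results on random XORSAT [8, 9, 19]. We know of no earlier threshold valid for all subspaces.

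We answer the three questions for the unit-step method, under the local assumptions of [2] with $\beta>0$, and for distributions with finite support.

- With a fixed size and rank preservation probability $p>0$, the method converges from a small neighborhood with probability close to one. Its R-order is at least $(1+\beta)^p$. For every row space and every distribution, a linear problem shows that this order cannot be improved.
- If the smallest allowed size is below $r$, the rule of [2] has R-order at most $\sqrt{1+\beta}$ on that problem, whatever the parameters. Quadratic convergence is thus reduced to order $\sqrt2$ or less.
- For $s$-hashing matrices with $\ell$ rows and fixed $s\ge3$, the worst-case value of $p$ tends to one if $r/\ell$ tends to a limit below the XORSAT threshold $c_s^*$, and to zero above it. For $s=2$ the threshold is $1/2$, and $p$ stays away from one when $\ell$ is proportional to $r$. For $s=1$, order $r^2$ rows are needed.

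Section 2 states the algorithm and the assumptions. Section 3 proves convergence, and Section 4 constructs the matching example. Section 5 treats hashing matrices. The appendix collects the results that we quote and the remaining proofs.

## 2. The sketched Levenberg–Marquardt algorithm

Write $g_k=\nabla f(x_k)$ and $J_k=J(x_k)$. For each integer $\ell$, let $\mathcal M_\ell$ be a distribution of $\ell\times n$ matrices.

> **Algorithm 2.1. $k$-th iteration**
>
> Given $\hat\gamma\in(0,1)$, $\theta,\bar\mu>0$, $\bar\eta\ge0$, $\beta\in(0,1]$, $\alpha\in[0,\beta)$, and positive integers $N$ and $\ell_{\min}\le\ell_{\max}\le n$.
> Given $x_k$ with $g_k\ne0$, and a real number $\ell_k\in[\ell_{\min},\ell_{\max}]$.
>
> **Step 1.** Draw $M_k$ from $\mathcal M_{\lfloor\ell_k\rfloor}$, using fresh randomness.
>
> **Step 2.** Set $\mu_k=\bar\mu\|g_k\|^\beta$ and $\eta_k=\bar\eta\|g_k\|^\beta$. Find $\hat s_k$ such that
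> $$(M_kJ_k^TJ_kM_k^T+\mu_kI)\hat s_k=-M_kg_k+\rho_k,\qquad \|\rho_k\|\le\eta_k\|M_kg_k\|. \tag{2.1}$$
> Set $s_k=M_k^T\hat s_k$ and $x_{k+1}=x_k+s_k$.
>
> **Step 3.** Compute $\theta_k^*=\|g_k+J_k^TJ_ks_k\|/\|g_k\|$. If
> $$\theta_k^*\le\theta\|g_k\|^\alpha, \tag{2.2}$$
> set $\ell_{k+1}=\max\{\ell_{\min},\hat\gamma\ell_k\}$. Otherwise set $\ell_{k+1}=\min\{\ell_{\max},\hat\gamma^{-N}\ell_k\}$.

For $N=1$ and $\alpha=0$, this is Algorithm SLM-local of [2, Section 5], with the parameters $\mu_k,\eta_k$ prescribed there. The rounding convention is ours. The choice $\ell_{\min}=\ell_{\max}$ gives a fixed size.

Let $\Omega^*$ be the set of stationary points of $f$, and fix $x^*\in\Omega^*$. The following conditions are those of [2], which builds on [1].

**Assumption 2.2.** On a closed ball $B_\zeta$ centered at $x^*$, the Jacobian is Lipschitz continuous and has constant rank $r\ge1$. There are $\omega,\sigma>0$ such that, for all $x\in B_\zeta$ and $z\in B_\zeta\cap\Omega^*$,

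$$\omega\operatorname{dist}(x,\Omega^*)\le\|\nabla f(x)\|,\qquad \|J(x)^TF(z)\|\le\sigma\|x-z\|^{1+\beta}.$$

The embedding hypothesis of [2] is replaced by the following one. It covers hashing and sampling matrices, but not Gaussian matrices.

**Assumption 2.3.** Each distribution $\mathcal M_\ell$ has finite support.

**Definition 2.4.** Iteration $k$ is *rank preserving* if $\operatorname{rank}(M_kJ(x^*)^T)=r$. We denote by $T_k$ the indicator of this event, and by $p_\ell$ its probability under $\mathcal M_\ell$.

Setting $\psi_k=\log(1/\|g_k\|)$, the R-order [18] of a convergent run is

$$\mathcal O_R=\liminf_{k\to\infty}\psi_k^{1/k}.$$

If some $g_k$ vanishes, the algorithm stops and we set $\mathcal O_R=\infty$. In that case we keep drawing sketches of the last size, so that $T_k$ is defined for all $k$.

## 3. Local analysis

The first lemma shows that losing rank costs at most a constant factor, even though the step may then be much longer than $\|g_k\|$.

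**Lemma 3.1.** *Suppose that Assumptions 2.2 and 2.3 hold. There are a ball $B$ centered at $x^*$ and a constant $C$ such that, whenever $x_k\in B$,*

*i) $\theta_k^*\le C$ and $\|s_k\|\le C\|g_k\|^{1/2}$;*

*ii) if $T_k=1$, then $\theta_k^*\le C\|g_k\|^\beta$ and (2.2) holds;*

*iii) $\|g_{k+1}\|\le C(\theta_k^*+\|g_k\|^\beta)\|g_k\|$.*

*Proof.* We drop the index $k$ and let $C$ change from line to line. Take $B$ so small that $\|g\|\le1$. Since the rank is constant, the nonzero singular values of $J$ are bounded above and away from zero.

Let $w$ be the projection of $F(x)$ onto $\operatorname{range}(J)$, and let $v=w+Js$. Then $g=J^Tw$ and $g+J^TJs=J^Tv$. Hence $\|w\|\le C\|g\|$, and $\|v\|$ is within constant factors of $\theta^*\|g\|$. System (2.1) reads

$$MJ^Tv+\mu\hat s=\rho,\qquad\|\rho\|\le C\mu\|g\|. \tag{3.1}$$

Multiply by $\hat s^T$ and use $\hat s^T\rho\le\frac\mu2\|\hat s\|^2+\frac1{2\mu}\|\rho\|^2$. This gives

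$$\|v\|^2+\tfrac\mu2\|\hat s\|^2\le\|w\|\|v\|+C\mu\|g\|^2.$$

It follows that $\|v\|\le C\|g\|$, so $\theta^*\le C$. With $\Gamma=1+\theta^*\|g\|^{-\beta}$, it also follows that

$$\|s\|\le C\|\hat s\|\le C\|g\|\Gamma^{1/2}\le C\|g\|^{1-\beta/2}. \tag{3.2}$$

This proves i).

There are finitely many possible matrices $M$. After shrinking $B$, the $r$-th singular value of $MJ^T$ is therefore bounded away from zero whenever $T=1$. As $J$ has rank $r$ and $v\in\operatorname{range}(J)$, we then have $\|v\|\le C\|MJ^Tv\|$. By (3.1) and (3.2),

$$\theta^*\|g\|\le C\mu\|g\|\Gamma^{1/2},$$

that is, $\Gamma-1\le C\Gamma^{1/2}$. Thus $\Gamma$ is bounded and $\theta^*\le C\|g\|^\beta$. Since $\alpha<\beta$, (2.2) holds if $B$ is small enough. This proves ii).

Let $x_+=x+s$, and let $z$ be a point of $\Omega^*$ nearest to $x$. For small $B$, both points lie in $B_\zeta$. We have

$$\begin{aligned}\nabla f(x_+)-J^Tv={}&J^T\big(F(x_+)-F(x)-Js\big)+\big(J(x_+)-J\big)^T\big(F(x_+)-F(z)\big)\\&+J(x_+)^TF(z)-J^TF(z).\end{aligned}$$

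By Assumption 2.2 and (3.2), the right-hand side has norm at most

$$C(\|s\|+\|x-z\|)^{1+\beta}\le C\|g\|^{1+\beta}\Gamma^{(1+\beta)/2}\le C\|g\|^{1+\beta}\Gamma.$$

Adding $\|J^Tv\|=\theta^*\|g\|$ gives iii). ∎

It is therefore enough to count the accurate iterations.

**Lemma 3.2.** *Under the same assumptions, let $b\in(0,\beta]$ and $\varrho,t,C'>0$. There is a neighborhood $B'$ of $x^*$ with the following property. Suppose that $x_0\in B'$ and that, whenever $x_0,\dots,x_{k-1}\in B$, at least $\varrho k-k^{2/3}-t$ of the first $k$ iterations satisfy $\theta_j^*\le C'\|g_j\|^b$. Then the iterates converge to a point of $\Omega^*$, and $\mathcal O_R\ge(1+b)^\varrho$.*

*Proof.* See Appendix A.2. ∎

Let $p_{\rm low}$ be the minimum of $p_\ell$ over all allowed sizes. Let $p_{\rm top}$ be its minimum over the allowed sizes $\ell\ge\lfloor\hat\gamma^N\ell_{\max}\rfloor$.

**Theorem 3.3.** *Suppose that Assumptions 2.2 and 2.3 hold, and let $\delta\in(0,1)$. For every $x_0$ in a sufficiently small neighborhood of $x^*$, each of the following statements holds with probability at least $1-\delta$.*

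*i) If $p_{\rm low}>0$, the iterates converge to a point of $\Omega^*$ and $\mathcal O_R\ge(1+\beta)^{p_{\rm low}}$.*

*ii) If $\alpha>0$ and $p_{\rm top}>0$, the iterates converge to a point of $\Omega^*$ and $\mathcal O_R\ge(1+\alpha)^{p_{\rm top}N/(N+1)}$.*

*Proof.* In case i), let $p=p_{\rm low}$ and $\chi_j=1$. In case ii), let $p=p_{\rm top}$ and let $\chi_j$ be the indicator of $\ell_j>\hat\gamma^N\ell_{\max}$. Set $X_k=\sum_{j<k}\chi_j(1-T_j)$. Given the past, each term has mean at most $1-p$. By Azuma's inequality, the bound

$$X_k\le(1-p)k+k^{2/3}+t\quad\text{for all }k \tag{3.3}$$

fails with probability at most $\sum_{k\ge1}\exp(-(k^{2/3}+t)^2/(2k))$. We fix $t$ so that this sum is at most $\delta$, and assume (3.3).

In case i), at least $pk-k^{2/3}-t$ of the first $k$ iterations are rank preserving. Lemmas 3.1 and 3.2, with $b=\beta$, give the claim.

In case ii), suppose that $x_0,\dots,x_{k-1}\in B$, and that $G_k$ of these iterations satisfy (2.2). Each of them lowers $\log_{1/\hat\gamma}\ell_j$ by at most one. The other iterations do not lower it, and raise it by exactly $N$ when $\chi_j=0$. By Lemma 3.1 ii), at most $X_k$ of the other iterations have $\chi_j=1$. Hence

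$$N(k-G_k-X_k)-G_k\le h:=\log_{1/\hat\gamma}(\ell_{\max}/\ell_{\min}).$$

Together with (3.3), this gives $G_k\ge\frac N{N+1}pk-k^{2/3}-t-h$. We apply Lemma 3.2 with $b=\alpha$. ∎

## 4. A matching lower bound

A sketch that loses rank can still solve the linearized problem, if the error happens to point in a favorable direction. To rule this out forever, we construct a cone of errors that is invariant under every possible sketch. The construction is related to Meshulam's theorem [16] that successive projections onto finitely many affine subspaces stay bounded. We need a version for linear subspaces that also tolerates regularization.

**Lemma 4.1.** *Let $V\subseteq\mathbb R^n$ have dimension $r\ge1$, and let $\mathcal S$ be a finite set of matrices with $n$ columns. There are $J\in\mathbb R^{r\times n}$ with $\operatorname{range}(J^T)=V$, a nonempty open cone $\mathcal K\subset\mathbb R^n$, and constants $c_0,\mu_0>0$ with the following property. Let $F(x)=Jx$ and $x_0\in\mathcal K$. For every sequence $M_k\in\mathcal S$ and $\mu_k\in(0,\mu_0]$, the iterates given by (2.1) with $\rho_k=0$ have $g_k\neq0$ and satisfy*

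$$\frac{\|g_{k+1}\|}{\|g_k\|}\ge c_0\ \text{ if }T_k=0,\qquad c_0\mu_k\le\frac{\|g_{k+1}\|}{\|g_k\|}\le\frac{\mu_k}{c_0}\ \text{ if }T_k=1. \tag{4.1}$$

*Proof.* We write $P_D$ for the orthogonal projector onto $D$.

*The problem.* Let the columns of $U$ be an orthonormal basis of $V$, and put $A=MU$ for $M\in\mathcal S$. Let $\mathcal L$ consist of $\mathbb R^r$ and all nonzero intersections of one or more of the spaces $\ker A$. Choose a unit vector $u\in\mathbb R^r$ such that no member of $\mathcal L$ is contained in $u^\perp$. For a large $\kappa$, to be fixed later, set

$$W=I+\kappa uu^T,\qquad J=W^{-1/2}U^T.$$

We identify the gradient with its coordinates $g=W^{-1}U^Tx$. One iteration gives $Wg_+=Wg+A^T\hat s$ and $Ag_++\mu\hat s=0$, so

$$(W+\mu^{-1}A^TA)g_+=Wg. \tag{4.2}$$

For $K\in\mathcal L$, define

$$D_K=K\cap u^\perp,\qquad b_K=\frac{P_Ku}{\|P_Ku\|^2},\qquad\lambda_K(g)=\frac{b_K^Tg+\kappa u^Tg}{\|b_K\|^2+\kappa}.$$

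Then $u^Tb_K=1$, and $b_K$ is orthogonal to $D_K$ in both the Euclidean and the $W$-inner product. The $W$-orthogonal projector onto $K$ is therefore

$$Q_Kg=P_{D_K}g+\lambda_K(g)b_K.$$

Equation (4.2) has three consequences.

- (a) If $K\subseteq\ker A$, then $z^TWg_+=z^TWg$ for all $z\in K$. Thus $P_{D_K}g$ and $\lambda_K(g)$ are unchanged by the iteration.
- (b) If $\ker A\ne\{0\}$, then $g_+\to Q_{\ker A}g$ as $\mu\to0$.
- (c) If $\ker A=\{0\}$, then $g_+/\mu\to(A^TA)^{-1}Wg$ as $\mu\to0$.

The limits are uniform for bounded $g$.

*The cone.* Let $\bar b=\max_K\|b_K\|$. For two spaces $D,D'$ among the $D_K$, put $D_0=D\cap D'$. The orthogonal complements $D\ominus D_0$ and $D'\ominus D_0$ intersect trivially. Hence there is $q\in(0,1)$ with $\|P_{D\ominus D_0}P_{D'\ominus D_0}\|\le q$ for all such pairs. Define

$$\Delta_{r-1}=0,\qquad(1-q)\Delta_{j-1}=\Delta_j+2+\frac{\bar b^2}{1-q},\quad j=r-1,\dots,1.$$

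For injective $A$, let $w_A=(A^TA)^{-1}u/\big(u^T(A^TA)^{-1}u\big)$. Set $R_j^2=R^2-\Delta_j$, where $R$ is so large that $R_0^2\ge1$ and $R_0^2\ge1+\|w_A\|^2$ for all injective $A$. None of these quantities depends on $\kappa$. Write $R_K=R_{\dim D_K}$, and define

$$\mathcal C=\{g:\ \|P_{D_K}g\|<R_K\lambda_K(g)\ \text{ for all }K\in\mathcal L\}.$$

This is an open cone containing $u$. We let $\mathcal K=\{x:W^{-1}U^Tx\in\mathcal C\}$.

The condition for $K=\mathbb R^r$ reads $\|P_{u^\perp}g\|<Ru^Tg$. We may therefore normalize $g\in\mathcal C$ by $u^Tg=1$, and then $\|g\|^2\le1+R^2$. As $\kappa\to\infty$, each functional $\lambda_K$ tends to $u^T$. For large $\kappa$, every normalized $g\in\mathcal C$ thus belongs to the compact set

$$\Sigma=\{g:\ u^Tg=1,\ \|P_{D_K}g\|^2\le R_K^2+1\ \text{ for all }K\in\mathcal L\}.$$

*The limiting iteration.* For $g\in\Sigma$, put $\Psi_A(g)=w_A$ if $A$ is injective, and $\Psi_A(g)=P_{D_{K'}}g+b_{K'}$ if $K'=\ker A\ne\{0\}$. In both cases $u^T\Psi_A(g)=1$. We claim that

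$$\|P_{D_K}\Psi_A(g)\|^2\le R_K^2-1\quad\text{whenever }K\not\subseteq\ker A. \tag{4.3}$$

This is immediate if $A$ is injective or $D_K=\{0\}$. Otherwise let $D=D_K$, $D'=D_{K'}$, $D_0=D\cap D'$ and $j=\dim D$.

We have $D\not\subseteq D'$. Indeed, if $D\subseteq D'$, then $K\cap K'$ belongs to $\mathcal L$. It contains $D$ and a vector outside $u^\perp$, so it equals $K$, contrary to $K\not\subseteq K'$.

Hence $\dim D_0\le j-1$. Since $D_0$ is either $\{0\}$ or $D_{K\cap K'}$, the definition of $\Sigma$ gives

$$y^2:=R^2+1-\|P_{D_0}g\|^2\ge\Delta_{j-1},\qquad\|P_{D'\ominus D_0}g\|\le y.$$

Using $b_{K'}\perp D_0$ and then convexity of the square, we obtain

$$\|P_D\Psi_A(g)\|^2\le\|P_{D_0}g\|^2+(qy+\bar b)^2\le R^2+1-(1-q)y^2+\frac{\bar b^2}{1-q}\le R_j^2-1.$$

This proves (4.3).

*Invariance.* Let $\tilde g=g_+$ in case (b), and let $\tilde g=g_+/\big(\mu\kappa\,u^T(A^TA)^{-1}u\big)$ in case (c). Choose first $\kappa$ large and then $\mu_0$ small. This makes $\tilde g$ arbitrarily close to $\Psi_A(g)$, and each $\lambda_K(\tilde g)$ arbitrarily close to one, uniformly in $g\in\Sigma$, $A$ and $\mu\le\mu_0$.

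Let $g\in\mathcal C$ be normalized. By (4.3), $g_+$ satisfies the inequalities defining $\mathcal C$ for all $K\not\subseteq\ker A$. By (a), it satisfies the remaining ones. Thus $\mathcal C$ is invariant. Finally, we may assume $u^T\tilde g\ge1/2$, and $\tilde g$ is bounded. Since $1\le\|g\|^2\le1+R^2$, (4.1) follows. ∎

The problem $F(x)=Jx$ satisfies Assumption 2.2 at $x^*=0$, for every $\beta$. The cone $\mathcal K$ contains points arbitrarily close to $x^*$.

**Theorem 4.2.** *Let Assumption 2.3 hold, and let $V\subseteq\mathbb R^n$ be any subspace of dimension $r\geq1$. Consider the problem of Lemma 4.1, with $\mathcal S$ the union of the supports of the distributions $\mathcal M_\ell$. Run Algorithm 2.1 with any parameters, with $\rho_k=0$, from a sufficiently small $x_0\in\mathcal K$. Then the following statements hold.*

*i) Almost surely, $\limsup_k\psi_k^{1/k}\le(1+\beta)^{\max_\ell p_\ell}$, the maximum being over the allowed sizes.*

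*ii) If $\ell_{\min}<r$, then every run satisfies $\limsup_k\psi_k^{1/k}\le(1+\beta)^{N/(N+1)}$.*

*Proof.* Exact steps do not increase $f$ on a linear problem. For small $x_0$, all gradients are therefore uniformly small. In particular $\psi_k>0$ and $\mu_k\le\mu_0$. Also $\theta_k^*=\|g_{k+1}\|/\|g_k\|$, so by (4.1) every rank preserving iteration satisfies (2.2).

Let $S_k=\sum_{j<k}T_j$. By (4.1), there is $c_1\ge0$ with $\psi_{k+1}\le(1+\beta)^{T_k}\psi_k+c_1$. Hence

$$\psi_k\le(1+\beta)^{S_k}(\psi_0+c_1k). \tag{4.4}$$

The strong law for bounded martingale differences gives $\limsup S_k/k\le\max_\ell p_\ell$ almost surely. This proves i).

For ii), consider the nonnegative integer $i_k=\lceil\log_{1/\hat\gamma}(\ell_k/\ell_{\min})\rceil$. A rank preserving iteration has $\ell_k\ge r>\ell_{\min}$ and satisfies (2.2), so $i_{k+1}=i_k-1$. Any other iteration has $i_{k+1}\le i_k+N$. Therefore $0\le i_0-S_k+N(k-S_k)$, that is,

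$$S_k\le\frac{Nk+i_0}{N+1}.$$

Now apply (4.4). ∎

For a fixed size $\ell$ with $p_\ell>0$, Theorems 3.3 and 4.2 give the same order $(1+\beta)^{p_\ell}$. For the rule of [2] we have $N=1$, and the bound in ii) is $\sqrt{1+\beta}$. This does not contradict [2]. It shows that the rule drives the size into a range where the embedding hypothesis made there is false.

By Theorem 3.3 ii), the bound in ii) is approached as $\alpha\to\beta$ and $p_{\rm top}\to1$. Taking $N$ large then brings the order close to $1+\beta$.

## 5. Choosing the sparsity and the size

An *$s$-hashing vector* in $\mathbb R^\ell$ has independent random signs in $s$ distinct, uniformly chosen positions, and zeros elsewhere. An *$s$-hashing matrix* $M$ has independent columns of this form, divided by $\sqrt s$. Define

$$p_s(r,\ell)=\min_{V\subseteq\mathbb R^n,\ \dim V=r}\mathbb P(M\text{ is injective on }V).$$

All estimates below are uniform in $n\ge r$, and $s$ is fixed. We denote by $y,y',y_1,y_2,\dots$ independent $s$-hashing vectors, and by $e_i$ the coordinate vectors.

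**Lemma 5.1.** *With the infimum taken over deterministic $d_1,\dots,d_r\in\mathbb R^\ell$,*

$$\inf\ \mathbb P(y_1+d_1,\dots,y_r+d_r\text{ are linearly independent})\le p_s(r,\ell)\le\mathbb P(y_1,\dots,y_r\text{ are linearly independent}).$$

*Proof.* The upper bound corresponds to a coordinate subspace. For the lower bound, choose a basis matrix $U$ of $V$ in which some $r$ rows form the identity. The columns of $\sqrt sMU$ are then $y_j+d_j$. Here the $y_j$ are the corresponding columns of $\sqrt sM$, and the $d_j$ depend only on the other columns. Condition on those other columns. ∎

Fix arbitrary shifts and put $z_j=y_j+d_j$. We show that, for $s\ge3$, the shifts cannot lower the threshold. A *circuit* is a minimal linearly dependent subfamily. Small and large circuits are excluded by different arguments.

For small circuits, we need to know that a subspace contains few sparse patterns.

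**Lemma 5.2.** *Let $E\subseteq\mathbb R^\ell$ be a subspace of dimension at most $k$, where $1\le k\le\ell$. The vectors of $E$ have at most $C^k(\ell/k)^{k/4}$ distinct supports of size at most $sk$, where $C$ depends only on $s$.*

*Proof.* See Appendix A.3. ∎

**Lemma 5.3.** *Let $s\ge3$. There is $\delta_s>0$ such that, uniformly in $r\le\ell$ and in the shifts, the probability that $z_1,\dots,z_r$ contain a circuit of size at most $\delta_s\ell$ is $O(\ell^{-1/4})$.*

*Proof.* Fix a set $I$ of $k\le\ell/(4s)$ indices. If it indexes a circuit, then $\sum_{j\in I}a_jz_j=0$ with all $a_j\ne0$. The vector $\sum_{j\in I}a_jy_j$ then belongs to the deterministic space $E=\operatorname{span}\{d_j:j\in I\}$. Its support $T$ has size at most $sk$, and contains every row hit by exactly one of these $y_j$.

Fix one of the supports $T$ counted in Lemma 5.2. Reveal the $sk$ nonzero positions of the $y_j$, $j\in I$, one at a time. Call a position *special* if it lies in $T$ or in a row already hit. Given the past, this has probability at most $2sk/(\ell-s)\le4sk/\ell$.

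If all rows hit exactly once lie in $T$, then at least half of the positions are special. The probability of this event is at most

$$2^{sk}(4sk/\ell)^{sk/2}\le C^k(k/\ell)^{3k/2}.$$

We sum over $T$ and over the at most $(e\ell/k)^k$ sets $I$. A circuit of size $k$ thus exists with probability at most $(C'k/\ell)^{k/4}$. Choose $\delta_s\le1/(4s)$ with $C'\delta_s\le1/16$. For $k\le\delta_s\ell$, the last bound is at most $(C'k/\ell)^{1/4}2^{1-k}$, and summing over $k$ gives the claim. ∎

For large circuits, we compare shifted and unshifted vectors. For a subspace $E$, put

$$\pi_0(E)=\mathbb P(y\in E),\qquad\pi_1(E)=\sup_{d\notin E}\mathbb P(y+d\in E),$$

with $\pi_1(\mathbb R^\ell)=0$. For every $d$ we have

$$\mathbb P(y+d\in E)\le\pi_0(E)+\pi_1(E). \tag{5.1}$$

The term $\pi_1$ becomes small after adding a few random coordinate vectors to $E$. This is the pinning method, developed for the rank of sparse matrices in [7]. We prove the form that we need.

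Let $L=\lceil\sqrt\ell\,\rceil$. Draw $t$ uniformly from $\{0,\dots,L-1\}$ and $i_1,i_2,\dots$ uniformly from $\{1,\dots,\ell\}$, independently of each other and of all other variables. Put $\Pi=\operatorname{span}\{e_{i_1},\dots,e_{i_t}\}$.

**Lemma 5.4.** *For every subspace $E\subseteq\mathbb R^\ell$, we have $\mathbb E\,\pi_1(E+\Pi)\le\varepsilon_\ell:=2s\ell^{-1/4}$.*

*Proof.* For $\tau\ge0$, let $E_\tau=E+\operatorname{span}\{e_{i_1},\dots,e_{i_\tau}\}$. Let $\phi_\tau=\mathbb P(e_j\in E_\tau)$, where $j$ is a further independent uniform index. The sequence $\phi_\tau$ is nondecreasing and lies in $[0,1]$.

If $y$ and $y'$ lie in the same nontrivial coset of $E_\tau$, then $y\notin E_\tau$ and $y-y'\in E_\tau$. Hence

$$\mathbb E\,\pi_1(E_\tau)^2\le\mathbb P(y\notin E_\tau,\ y-y'\in E_\tau).$$

Couple the positions of $y$ and $y'$ with independent uniform indices $j_1,\dots,j_{2s}$, so that they agree whenever these indices are distinct. The indices fail to be distinct with probability at most $2s^2/\ell$.

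If they are distinct and the event above occurs, then some $h\le s$ satisfies

$$e_{j_h}\notin E_\tau,\qquad e_{j_h}\in E_\tau+\operatorname{span}\{e_{j_{h'}}:h'\ne h\}.$$

For fixed $h$, this has probability $\phi_{\tau+2s-1}-\phi_\tau$. The average of this difference over $0\le\tau<L$ is at most $(2s-1)/L$. Therefore

$$\mathbb E\,\pi_1(E+\Pi)^2\le\frac{2s^2}L+\frac{2s^2}\ell\le\frac{4s^2}{\sqrt\ell},$$

and Jensen's inequality concludes the proof. ∎

The constants $c_s^*$ are defined in Theorem A.1. The first two are $c_3^*=0.9179\ldots$ and $c_4^*=0.9767\ldots$.

**Lemma 5.5.** *Let $s\ge3$, $\ell\to\infty$ and $r/\ell\to c<c_s^*$. Uniformly in the shifts and in $j\le r$,*

$$\mathbb P\big(z_j\in\operatorname{span}\{z_i:i\le r,\ i\ne j\}\big)\to0.$$

*Proof.* Choose $c'\in(c,c_s^*)$ and put $r'=\lfloor c'\ell\rfloor$. Append the unshifted vectors $z_j=y_j$ for $r<j\le r'$.

By Theorem A.1, the vectors $y_1,\dots,y_{r'}$ are independent modulo two with probability tending to one. In that case they have an odd maximal minor, and are independent over $\mathbb R$. Their span thus has expected dimension $r'-o(\ell)$.

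For any subspace $E$ and any $d$, (5.1) gives

$$\mathbb E\dim\big(E+\operatorname{span}\{y+d\}\big)\ge\mathbb E\dim\big(E+\operatorname{span}\{y\}\big)-\pi_1(E).$$

Replace $y_1,\dots,y_r$ by $z_1,\dots,z_r$, one at a time. At each replacement, apply this inequality with $E$ equal to $\Pi$ plus the span of the other $r'-1$ vectors. That span is independent of $\Pi$, so by Lemma 5.4 each replacement costs at most $\varepsilon_\ell$ in expectation. Hence

$$\mathbb E\dim\big(\Pi+\operatorname{span}\{z_1,\dots,z_{r'}\}\big)\ge r'-o(\ell)-r\varepsilon_\ell=r'-o(\ell). \tag{5.2}$$

Now let $Z=\Pi+\operatorname{span}\{z_1,\dots,z_r\}$, which has dimension at most $r+L$. An appended vector that lies in $Z$ does not increase the dimension. The left-hand side of (5.2) is therefore at most

$$r+L+(r'-r)\big(1-\mathbb E\,\pi_0(Z)\big).$$

Since $r'-r$ is of order $\ell$, we conclude that $\mathbb E\,\pi_0(Z)\to0$, uniformly in the shifts.

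Finally, let $Z_j=\Pi+\operatorname{span}\{z_i:i\le r,\ i\ne j\}$. This space is independent of $y_j$ and contained in $Z$. By (5.1) and Lemma 5.4,

$$\mathbb P(z_j\in Z_j)\le\mathbb E\,\pi_0(Z_j)+\mathbb E\,\pi_1(Z_j)\le\mathbb E\,\pi_0(Z)+\varepsilon_\ell\to0.\qquad∎$$

We can now state the thresholds.

**Theorem 5.6.** *In ii) and iii), let $\ell\to\infty$ and $r/\ell\to c$.*

*i) For $s=1$ and $r\le\ell$,*

$$\Big(1-\frac1{2\ell}\Big)\prod_{j=1}^{r-1}\Big(1-\frac j\ell\Big)\le p_1(r,\ell)\le\prod_{j=1}^{r-1}\Big(1-\frac j\ell\Big).$$

*ii) For $s=2$, we have $p_2(r,\ell)\to0$ if $c>1/2$. If $0<c<1/2$, then*

$$e^{-c}(1-2c)^{1/4}\le\liminf p_2(r,\ell)\le\limsup p_2(r,\ell)\le e^{c/2}(1-2c)^{1/4}<1.$$

*iii) For fixed $s\ge3$, we have $p_s(r,\ell)\to1$ if $c<c_s^*$, and $p_s(r,\ell)\to0$ if $c>c_s^*$.*

*Proof.* Items i) and ii) are proved in Appendix A.4.

Let $s\ge3$ and $c<c_s^*$. If $z_1,\dots,z_r$ are dependent, they contain a circuit. By Lemma 5.3, circuits of size at most $\delta_s\ell$ occur with probability $o(1)$. A larger circuit provides more than $\delta_s\ell$ vectors, each lying in the span of the others. By Lemma 5.5, the expected number of such vectors is $o(\ell)$, so Markov's inequality bounds the probability of a large circuit by $o(1)$. Both estimates are uniform in the shifts, and Lemma 5.1 gives $p_s(r,\ell)\to1$.

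If $c>c_s^*$, Theorem A.1 shows that, with probability tending to one, some of the $y_j$ outnumber the rows that they hit. These vectors are dependent, and Lemma 5.1 gives $p_s(r,\ell)\to0$. ∎

Call the *worst-case order* the supremum of the values for which the conclusion of Theorem 3.3 holds on every problem of rank $r$ satisfying Assumption 2.2. Theorems 3.3, 4.2 and 5.6 give the following result.

**Corollary 5.7.** *Let Algorithm 2.1 use $s$-hashing matrices, with $\ell_{\min}\ge s$.*

*i) If the size is fixed at $\ell$ and $p_s(r,\ell)>0$, the worst-case order is exactly $(1+\beta)^{p_s(r,\ell)}$.*

*ii) Let $s\ge3$, $\alpha>0$, $\ell_{\min}<r$, and $\hat\gamma^N\ell_{\max}\ge(1+\epsilon)r/c_s^*$ for a fixed $\epsilon>0$. As $r\to\infty$, the worst-case order lies between $(1+\alpha)^{N/(N+1)-o(1)}$ and $(1+\beta)^{N/(N+1)}$.*

For $\beta=1$, a fixed size and large $r$, the consequences are as follows.

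- With 1-hashing, the choice made in the experiments of [2], the worst-case order is $1+o(1)$ whenever $\ell=o(r^2)$. It tends to $2^{\exp(-1/(2\lambda))}$ if $\ell/r^2\to\lambda>0$.
- With 2-hashing, it is bounded away from both $1$ and $2$ when $\ell/r$ tends to a constant larger than $2$.
- With 3-hashing, it passes from $1+o(1)$ to $2-o(1)$ at $\ell/r=1/c_3^*\approx1.0894$. No condition on the coherence is needed, although these matrices are not subspace embeddings in the worst case [11].

The neighborhood in Theorem 3.3 depends on the smallest nonzero singular values of the sketched Jacobians, which we have not bounded. Likewise, we have not bounded the condition number of the example in Lemma 4.1. The results therefore describe the asymptotic order, and do not say how soon it is observed.

## Appendix

### A.1. Results on random sparse matrices

For $s\ge3$, let $\xi_s$ be the positive solution of $\xi(e^\xi-1)=s(e^\xi-1-\xi)$, and put

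$$c_s^*=\frac{\xi_s}{s(1-e^{-\xi_s})^{s-1}}.$$

**Theorem A.1** ([19, Theorem 16 and Section 7]; see also [8, 9]). *Let $s\ge3$. Draw $r$ independent uniform $s$-subsets of $\{1,\dots,\ell\}$, where $\ell\to\infty$ and $r/\ell\to c$. With probability tending to one, the following statements hold.*

*i) If $c<c_s^*$, their incidence vectors are linearly independent over $\mathbb F_2$.*

*ii) If $c>c_s^*$, some subfamily has more members than the number of points that it covers.*

Item i) is usually stated as solvability of the associated system with a uniform right-hand side. The two forms are equivalent, since dependent equations are solvable with probability at most $1/2$. The subfamily in ii) is the 2-core.

**Theorem A.2** (see [12, 15]). *Form a multigraph on $\ell$ vertices from $r$ independent edges, each with two independent uniform endpoints. Let $\ell\to\infty$ and $r/\ell\to c$.*

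*i) If $c<1/2$, then with probability tending to one every component has at most one cycle. The number of cycles, including loops and double edges, converges to a Poisson variable of mean $-\frac12\log(1-2c)$.*

*ii) If $c>1/2$, then with probability tending to one some component has more edges than vertices.*

*The same holds if each edge is conditioned not to be a loop, with the Poisson mean reduced by $c$.*

### A.2. Proof from Section 3

*Proof of Lemma 3.2.* Let $G_k$ count the indices $j<k$ with $\theta_j^*\le C'\|g_j\|^b$. By Lemma 3.1, there is $c_2\ge0$ such that, as long as $x_j\in B$ and the algorithm has not stopped,

$$\psi_{j+1}\ge(1+b)^{G_{j+1}-G_j}\psi_j-c_2.$$

If $x_0,\dots,x_{k-1}\in B$, it follows that

$$(1+b)^{-G_k}\psi_k\ge\psi_0-c_2\sum_{j\ge1}(1+b)^{-\varrho j+j^{2/3}+t}.$$

The series converges, and $\psi_0\to\infty$ as $x_0\to x^*$. For small $B'$ we therefore have

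$$\psi_k\ge\tfrac12\psi_0(1+b)^{\varrho k-k^{2/3}-t}. \tag{A.1}$$

By Lemma 3.1 i), the total length of the steps taken so far is at most

$$C\sum_{j\ge0}\exp\Big(-\tfrac14\psi_0(1+b)^{\varrho j-j^{2/3}-t}\Big).$$

This bound tends to zero as $\psi_0\to\infty$. By induction, all iterates stay in $B$ when $B'$ is small enough. The steps are summable, so the iterates converge. By (A.1), the limit is stationary and $\mathcal O_R\ge(1+b)^\varrho$. ∎

### A.3. Proof of Lemma 5.2

The argument uses the sampling idea of Karger, Klein and Tarjan [14]. Write $E=\{(a_i^Tx)_{i\le\ell}:x\in\mathbb R^k\}$. If $T$ is the support of a vector of $E$, then no $a_i$ with $i\in T$ lies in the span of $\{a_j:j\notin T\}$.

Let $H$ be a random set containing each index independently with probability $1/(12s)$. For a support $T$ of size at most $sk$, put

$$Y=H\cap T,\qquad X=\big\{i:a_i\notin\operatorname{span}\{a_j:j\in H\setminus Y\}\big\}.$$

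Then $T\subseteq X$ and $\mathbb E|Y|\le k/12$. The set $X$ is determined by $H$ and $Y$.

Call $i\notin T$ *new* if $a_i\notin\operatorname{span}\{a_j:j\in H\setminus T,\ j<i\}$. Whether $i$ is new is independent of whether $i\in H$. The new indices in $H$ correspond to linearly independent vectors, so there are at most $k$ of them. The expected number of new indices is therefore at most $12sk$. Every index in $X\setminus T$ is new.

By Markov's inequality, with probability at least $1/3$ we have both $|Y|\le k/4$ and $|X|\le37sk$. Hence some fixed $H$ has these properties for at least a third of the supports. Each of those supports is specified by $Y$ and a subset of $X$. The total number of supports is thus at most

$$3\cdot2^{37sk}\sum_{i\le k/4}\binom\ell i\le3\cdot2^{37sk}\Big(\frac{4e\ell}k\Big)^{k/4}.\qquad∎$$

### A.4. Proof of Theorem 5.6 for $s=1$ and $s=2$

Let $E$ be a subspace of dimension $j$. It contains at most $2j$ of the $2\ell$ vectors $\pm e_i$. A coset $E+d$ with $d\notin E$ cannot contain both $e_i$ and $-e_i$, and it lies in a space of dimension $j+1$. It therefore contains at most $j+1$ of these vectors. For a 1-hashing vector $w$, this gives

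$$\sup_d\mathbb P(w+d\in E)\le\max\Big\{\frac j\ell,\frac{j+1}{2\ell}\Big\}. \tag{A.2}$$

*Case $s=1$.* Apply (A.2) successively to $z_1,\dots,z_r$, with $j=0,\dots,r-1$. By Lemma 5.1, this gives the lower bound. The upper bound is the probability that $r$ uniform positions are distinct.

*Case $s=2$.* View $y_1,\dots,y_r$ as the signed edges of a multigraph. If a component has more edges than vertices, the vectors are dependent. By Theorem A.2 and Lemma 5.1, this settles $c>1/2$.

If every component has at most one cycle, removing leaves shows that the vectors are independent exactly when those on each cycle are independent. For each cycle this has probability $1/2$, independently of the other cycles. For $c<1/2$, Theorem A.2 thus gives the limiting probability $e^{c/2}(1-2c)^{1/4}$, which proves the upper bound.

Let $\tilde y=w+w'$ be a sum of two independent 1-hashing vectors. The same calculation, now including loops, shows that $r$ independent copies of $\tilde y$ are linearly independent with limiting probability $(1-2c)^{1/4}$.

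We compare $y+d$ with $\tilde y$ one column at a time, in the spirit of [13]. Let $\dim E\le\ell/2$, and let $\nu$ be the symmetric law of $w$ modulo $E$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\tilde y+d\in E)=\sum_v\nu(v)\nu(-d-v)\le\sum_v\nu(v)^2=\mathbb P(\tilde y\in E)=:\tau.$$

By (A.2), $\tau\le\max_v\nu(v)\le1/2$. The law of $y$ is that of $\tilde y$ conditioned on an event of probability $1-1/\ell$. Consequently,

$$\mathbb P(y+d\notin E)\ge1-\frac{\ell\tau}{\ell-1}\ge\Big(1-\frac1{\ell-1}\Big)\mathbb P(\tilde y\notin E).$$

Replace the $r$ shifted vectors successively by independent copies of $\tilde y$, conditioning each time on the other vectors. The total factor lost is $(1-1/(\ell-1))^r$, which tends to $e^{-c}$. Lemma 5.1 gives the lower bound. ∎
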